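# False Discovery Rate Control at a Prescribed Level for Variable Selection in Functional Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional predictors can be selected by testing each one with a likelihood ratio test and adjusting the p-values. Because the $M$ p-values are dependent, the false discovery rate (FDR) is usually guaranteed by dividing the level by a factor of order $\log M$. We prove that this factor is asymptotically unnecessary. At every prescribed level $q\le 1/2$, the uncorrected Benjamini–Hochberg procedure has FDR at most $q+o(1)$, uniformly over all full rank designs and all signals, once the degrees of freedom exceed a fixed power of $\log n$. The main step is an anti-concentration theorem for the Benjamini–Hochberg threshold under arbitrary nonnegative Gaussian correlations. It transfers FDR control through high-dimensional central limit theorems, with no weak dependence assumption and no exceptional levels. We also show that control fails for every fixed number of basis functions, and that arbitrarily small relative errors in the p-values can nearly double the FDR.

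**Keywords:** anti-concentration, B-splines, False Discovery Rate, Functional Data, likelihood ratio test

## 1. Introduction

When a scalar response is regressed on many curves, one wants to know which of them matter. Recovering the relevant set exactly requires every relevant effect to be strong. If some effects are weak, a more realistic goal is a list in which irrelevant predictors make up a small expected proportion.

Much of the work on functional predictors uses penalization; see Matsui and Konishi (2011), and Guo, Li and Hsing (2023), who prove consistency under an irrepresentable condition. Qiao, Long and Li (2024) control the FDR with knockoffs, which need a model for the law of the curves. Collazos, Dias and Zambom (2016) proposed a simpler method. They expand the curves in B-splines, test the removal of each predictor, and pass the $M$ p-values to the rule of Benjamini and Yekutieli (2001). That rule is the procedure of Benjamini and Hochberg (1995), abbreviated BH, run at the reduced level $q/\sum_{l\le M}l^{-1}$.

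The reduction cannot simply be ignored. Dobriban (2026) showed that BH can exceed its level for correlated two-sided Gaussian tests, which is the case of one basis function per predictor. Lei (2026) showed that this happens at every level. Wei (2026) obtains bounds, covering group tests, that vanish with $q$ but do not give control at level $q$. Known asymptotic guarantees restrict the dependence, through laws of large numbers (Storey, Taylor and Siegmund, 2004), sparse correlations (Liu and Shao, 2014) or factor models (Kluger and Owen, 2021). Fithian and Lei (2022) instead modify the procedure.

In this paper we show that the high dimension of a functional predictor restores the validity of BH. Test statistics with many degrees of freedom are approximately Gaussian, the tests are one-sided, and the correlations are nonnegative in every design. For exactly Gaussian statistics of this kind, BH is valid (Benjamini and Yekutieli, 2001).

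The difficulty is in passing to the limit, because an arbitrarily small change in the p-values can change the number of rejections by orders of magnitude. That number is monotone in the level, so such jumps are unlikely at *most* levels. This says nothing about the level actually used, and Proposition 4.2 shows that a bad level can occur even under nonnegative correlations. For maxima, the analogous problem is solved by the anti-concentration inequality of Chernozhukov, Chetverikov and Kato (2015). Kozbur (2021) treats one order statistic, with a bound that grows with its rank. BH involves all ranks at once.

We make two contributions. The first is an anti-concentration theorem for the BH threshold at every level, with only polylogarithmic dependence on $M$. It yields a general transfer principle for BH. The second is FDR control for functional predictors under arbitrary designs. The powers of the logarithm in our proofs are very large. The results are therefore asymptotic, and we do not determine the largest admissible $M$.

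Section 2 describes the model. Section 3 presents the tests, the selection rule and the main results. Section 4 gives two counterexamples. All proofs are in the Appendix.

## 2. The functional regression model

Consider
$$y_i=\beta_0+\sum_{j=1}^M\int_{\mathcal T_j}x_{ij}(t)\beta_j(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.$$
The curves are fixed. The errors are independent, with mean zero and unknown variance $\sigma^2>0$. Let $\mathcal N=\{j:\beta_j=0\}$ be the set of irrelevant predictors and $\pi_0=|\mathcal N|/M$.

For predictor $j$, choose a vector $\boldsymbol\phi_j$ of $d_j$ linearly independent basis functions, such as B-splines. Let $\mathbf Z$ have rows $(1,\int x_{i1}\boldsymbol\phi_1^T,\dots,\int x_{iM}\boldsymbol\phi_M^T)$, and put
$$k=1+\sum_jd_j,\qquad \nu=n-k,\qquad d=\min(d_1,\dots,d_M,\nu).$$

**Condition (A1).** The matrix $\mathbf Z$ has rank $k<n$, and $E\mathbf y=\mathbf Z\mathbf b+\mathbf e$, where the block $\mathbf b_j$ vanishes for $j\in\mathcal N$ and $\|\mathbf e\|^2\le\sigma^2d^{1/4}$.

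In the model of Collazos, Dias and Zambom (2016), $\mathbf e=0$. The remainder allows for slopes outside the spline spaces.

Let $\mathbf P$ be the projection onto the columns of $\mathbf Z$, and $\mathbf P_{-j}$ the projection after block $j$ is deleted. Write $\mathbf P_j=\mathbf P-\mathbf P_{-j}$ and $\mathbf Q=\mathbf I-\mathbf P$. These are projections of ranks $d_j$ and $\nu$, and $\mathbf P_j\mathbf Q=0$.

**Condition (A2).** One of the following holds.

- (a) The errors are Gaussian.
- (b) The sub-Gaussian norms of the $\varepsilon_i/\sigma$ are bounded by a fixed constant, $\nu\ge n/2$, and $d_j\le\sqrt n$ and $(\mathbf P_j)_{ii}\le d_jn^{-3/4}$ for all $i,j$.

Case (a) places no restriction on the design. Case (b) lets a leverage exceed its average $d_j/n$ by a factor $n^{1/4}$. The positive constants $c,C,d_0,\Lambda_0$ below are absolute, except for dependence on the sub-Gaussian bound in case (b).

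## 3. Methodology

### 3.1. Testing procedure

Let $RSS=\|\mathbf Q\mathbf y\|^2$, and let $RSS_j=RSS+\|\mathbf P_j\mathbf y\|^2$ be the residual sum of squares without predictor $j$. The likelihood ratio test of $\mathbf b_j=0$ rejects for large values of
$$\mathbb F_j=\frac{(RSS_j-RSS)/d_j}{RSS/\nu}.$$
Let $p_j$ be its upper tail probability under the $F_{d_j,\nu}$ law, with $p_j=1$ if $RSS=0$.

If $k\le\sqrt n$, all our results also hold when $n(RSS_j-RSS)/RSS$ is referred to $\chi^2_{d_j}$. These are the p-values of Collazos, Dias and Zambom (2016), who assume $k\le\sqrt n/\log n$.

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and call $X_j=\bar\Phi^{-1}(p_j)$ the *score* of test $j$. A *positive Gaussian vector* is a Gaussian vector $G$ with means $\theta_j\ge0$, unit variances and correlations $\rho_{jl}\ge0$. Its covariance may be singular.

Given $\Lambda>0$, let $[x]$ be the point of $[-2\sqrt\Lambda,2\sqrt\Lambda]$ nearest to $x$. We say that $X$ is *$(\Lambda,\Delta)$-close* to $G$ if there is a random vector $F$, defined together with $X$, such that
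$$P\Big(\max_j\big|[X_j]-[F_j]\big|>\Delta\Big)\le\Delta,\tag{1}$$
$$|Eh(F)-Eh(G)|\le\Delta.\tag{2}$$
Here (2) is required for all bounded $C^3$ functions $h$ with $\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}h|\le1$ everywhere, for $r=1,2,3$. This is the kind of bound that Lindeberg's and Stein's methods provide.

**Lemma 3.1.** *Assume (A1), (A2), $d\ge d_0$ and $\log(Md)\le\Lambda\le d^{1/20}$. Then the score vector is $(\Lambda,C\Lambda^3d^{-1/8})$-close to a positive Gaussian vector with $\theta_j=0$ for $j\in\mathcal N$.*

The correlations are nonnegative because $\operatorname{tr}(\mathbf P_j\mathbf P_l)=\|\mathbf P_j\mathbf P_l\|_{HS}^2\ge0$, whatever the relation between the curves.

### 3.2. Test based variable selection at a prescribed level

Order the p-values and let
$$R(q)=\max\{r:p_{(r)}\le qr/M\},$$
with $R(q)=0$ if there is no such $r$. BH selects the predictors with the $R(q)$ smallest p-values. Let $V(q)$ be the number of those that lie in $\mathcal N$, so that
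$$\mathrm{FDR}(q)=E\frac{V(q)}{\max\{R(q),1\}}.$$
A superscript indicates the score vector to which BH is applied.

**Theorem 3.2.** *Let $G$ be any positive Gaussian vector in $\mathbb R^M$. Let $0<q\le1/2$, $\Lambda\ge\max\{\Lambda_0,\log(M/q)\}$ and $\eta=\Lambda^{-800}$. Then*
$$P\big\{R^G(qe^{\eta})>(1+1/\Lambda)\,R^G(qe^{-\eta})\big\}\le1/\Lambda .$$

The event in the theorem forces the empirical distribution of the p-values to almost touch the BH line and then retreat. The proof constructs a flow that raises all scores and barely changes their joint law. It moves strongly correlated groups quickly. Stein's identity shows that the scores it moves slowly cannot accumulate just above the threshold. The flow therefore turns a near miss into a crossing, so near misses must be rare.

**Theorem 3.3.** *In the setting of Theorem 3.2, let $X$ be $(\Lambda,\Lambda^{-13000})$-close to $G$. Then $X$ and $G$ can be coupled so that, with probability at least $1-C/\Lambda$,*
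$$|R^X(q)-R^G(q)|+|V^X(q)-V^G(q)|\le C\,R^G(q)/\Lambda .$$
*If $\theta_j=0$ for $j\in\mathcal N$, then $\mathrm{FDR}^X(q)\le\pi_0q+C/\Lambda$.*

Together with Lemma 3.1, this gives the main result.

**Theorem 3.4.** *Assume (A1) and (A2). There are $c,C>0$ such that, for every $q\in(0,1/2]$ with $\log(M/q)\le d^{\,c}$, BH applied to the likelihood ratio p-values satisfies*
$$\mathrm{FDR}(q)\le\pi_0q+Cd^{-c}.$$

No condition is placed on the collinearity of the predictors beyond full rank. Nor is any placed on the number of relevant predictors or the sizes of their effects. Since $M\le n$, the growth condition holds whenever $d\ge\{\log(n/q)\}^{1/c}$. In particular, it holds for large $n$ when $d$ grows as any power of $n$. If the relevant fraction $1-\pi_0$ is at least $Cd^{-c}/q$, then $\mathrm{FDR}(q)\le q$ exactly.

Theorem 3.3 also applies outside regression. Consider one-sided tests of $M$ means, each zero or positive, from $n$ i.i.d. vectors whose standardized coordinates are sub-Gaussian and nonnegatively correlated. Lindeberg's method gives (2) with $\Delta=C\Lambda^{3/2}n^{-1/2}$, and studentization contributes $C\Lambda^2n^{-1/2}$ to (1). Taking $\Lambda=n^c$ shows that BH is asymptotically valid for $\log(M/q)\le n^c$, however strong the correlations are.

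## 4. Two counterexamples

The number of basis functions must grow with $M$. The next result adapts the mechanism of Dobriban (2026) and Lei (2026) to groups.

**Proposition 4.1.** *For every integer $d\ge1$ and every $q\in(0,1/2]$, there is a model with Gaussian errors, full rank, $\mathbf e=0$ and $d_1=\dots=d_M=d$ in which $\mathrm{FDR}(q)>q$.*

The precision in Theorems 3.2 and 3.3 must also depend on $M$. Approximating every p-value with vanishing relative error is not enough at a prescribed level.

**Proposition 4.2.** *For every $q\in(0,1/2]$ and $\eta>0$, there are a positive Gaussian vector $G$, with $\theta_j=0$ exactly on $\mathcal N$, and p-values $\tilde p_j$ such that:*

- *$\tilde p_j=\bar\Phi(G_j)$ for $j\in\mathcal N$;*
- *$|\log\{\tilde p_j/\bar\Phi(G_j)\}|\le\eta$ for all $j$;*
- *BH at level $q$ applied to $\tilde p$ has FDR at least $2q-q^2-\eta$.*

## Appendix

We use the following published results.

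**(F1)** If $G$ is a positive Gaussian vector with $\theta_j=0$ on $\mathcal N$, then $\mathrm{FDR}^G(q)\le\pi_0q$ (Benjamini and Yekutieli, 2001, Theorem 1.2 and Section 3.1).

**(F2)** Let $\zeta$ be a standard Gaussian vector and $Y$ a bounded Lipschitz vector field. Put $\delta(Y)=\langle Y(\zeta),\zeta\rangle-\operatorname{div}Y(\zeta)$. Then
$$\|\delta(Y)\|_{L^p}\le C_p\big\|(\|Y\|^2+\|\nabla Y\|_{HS}^2)^{1/2}\big\|_{L^p},\qquad 1<p<\infty,$$
where $C_p$ does not depend on the dimension and $C_2=1$ (Nualart, 2006, Propositions 1.3.1 and 1.5.4).

**(F3)** If $P(U\in A)\le P(U'\in A^\epsilon)+\epsilon'$ for all closed $A$, where $A^\epsilon$ is the closed $\epsilon$-neighborhood, then some coupling has $P\{\operatorname{dist}(U,U')>\epsilon\}\le\epsilon'$ (Strassen, 1965).

**(F4)** For independent standardized sub-Gaussian $\xi_i$,
$$P(|\xi^TA\xi-\operatorname{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_{HS}^2,\;x/\|A\|_{op})\}$$
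(Rudelson and Vershynin, 2013).

**(F5)** For $0\le x\le r^{1/6}$, both tails of a standardized $\chi^2_r$ variable at $x$ equal $\bar\Phi(x)\{1+O((1+x)^3/\sqrt r)\}$ (Cramér's theorem; Petrov, 1975, Chapter VIII).

We also use the normal hazard $H=\varphi/\bar\Phi$. It satisfies $0<H'<1$, $z<H(z)\le\max(z,0)+1$ and $H(-1)>1/4$. Its derivative is bounded away from zero on $[-2,\infty)$.

### Proof of Lemma 3.1

Put $\xi=\boldsymbol\varepsilon/\sigma$, $\mu_j=\mathbf P_jE\mathbf y/\sigma$ and
$$\tau_j=\Big(\frac2{d_j}+\frac2\nu\Big)^{1/2},\qquad B_j=\frac1{\tau_j}\Big(\frac{\mathbf P_j}{d_j}-\frac{\mathbf Q}{\nu}\Big),\qquad\lambda_j=\frac{\|\mu_j\|^2}{d_j\tau_j}.$$
Let $\theta_j=\lambda_j$ for $j\notin\mathcal N$ and $\theta_j=0$ for $j\in\mathcal N$. In the latter case (A1) gives $\lambda_j\le d^{-1/4}$. Define $F_j=\theta_j+\xi^TB_j\xi-\operatorname{tr}B_j$. Let $G$ be Gaussian with means $\theta_j$ and covariances
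$$\rho_{jl}=2\operatorname{tr}(B_jB_l)=\frac{2}{\tau_j\tau_l}\Big\{\frac{\operatorname{tr}(\mathbf P_j\mathbf P_l)}{d_jd_l}+\frac1\nu\Big\}\ge0.$$
Then $\rho_{jj}=1$, $\|B_j\|_{HS}^2=1/2$ and $\|B_j\|_{op}\le d^{-1/2}$.

*Property (2) for Gaussian errors.* We argue as in Koike (2019). Integration by parts gives
$$E\{(F_l-\theta_l)g(F)\}=\sum_jE\{2\xi^TB_lB_j\xi\;\partial_jg(F)\}.$$
Take $G$ independent of $F$, and differentiate $Eh(\theta+\sqrt u(F-\theta)+\sqrt{1-u}(G-\theta))$ in $u$. This yields
$$|Eh(F)-Eh(G)|\le\tfrac12E\max_{j,l}|2\xi^TB_lB_j\xi-\rho_{jl}|\le C\Lambda d^{-1/2},$$
by (F4) and $\|B_lB_j\|_{HS}\le d^{-1/2}$.

*Property (2) in case (b).* The leverage condition gives $\sum_i(B_j)_{ii}^2\le2n^{-1/4}$ and $(B_j^2)_{ii}\le2n^{-3/4}$. By (F4), deleting the diagonal terms $\sum_i(B_j)_{ii}(\xi_i^2-1)$ changes $Eh(F)$ by at most $C\Lambda n^{-1/8}$. The same holds for Gaussian errors.

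What remains is affine in each $\xi_i$. Its coefficients are independent of $\xi_i$ and have sub-Gaussian norm at most $Cn^{-3/8}$. Replace the $\xi_i$ by Gaussian variables one at a time. A third order Taylor expansion bounds the total change by $Cn(\Lambda^{1/2}n^{-3/8})^3=C\Lambda^{3/2}n^{-1/8}$.

*Property (1).* Outside an event of probability $CMe^{-c\Lambda^2}\le1/d$, we have for all $j$
$$|F_j-\theta_j|\le\Lambda,\quad|\langle\mu_j,\xi\rangle|\le\Lambda\|\mu_j\|,\quad|\langle\mathbf Q\mathbf e,\xi\rangle|\le\Lambda\|\mathbf e\|,\quad\big|\|\mathbf Q\xi\|^2-\nu\big|\le\Lambda\sqrt\nu.$$
Then $RSS/(\nu\sigma^2)=1+O(\Lambda d^{-1/2})$, and $U_j=(\mathbb F_j-1)/\tau_j$ satisfies
$$\frac{RSS}{\nu\sigma^2}\,U_j=F_j+O\big(\Lambda(1+\sqrt{\lambda_j})d^{-1/4}\big).$$
If $\lambda_j\le4\Lambda$, this gives $|U_j-F_j|\le C\Lambda^2d^{-1/4}$. Otherwise both $U_j$ and $F_j$ exceed $\Lambda$.

It remains to compare $U_j$ with $X_j$. Under the central $F$ law, $U_j$ is distributed as
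$$U^0=\frac{\alpha S_1-\alpha'S_2}{1+\sqrt{2/\nu}\,S_2},\qquad\alpha^2+\alpha'^2=1,$$
with independent standardized chi-squares $S_1,S_2$. Couple each to a normal variable through its quantile function. By (F5), $U^0$ is within $C\Lambda^3d^{-1/2}$ of a standard normal variable, except with probability $4\bar\Phi(\Lambda)\le d^{-1}\varphi(3\sqrt\Lambda+1)$.

The increasing map $u\mapsto\bar\Phi^{-1}(P(U^0\ge u))$, which sends $U_j$ to $X_j$, is therefore within $C\Lambda^3d^{-1/2}$ of the identity on $|u|\le3\sqrt\Lambda$. This proves (1).

*The chi-square p-values.* Take $\tau_j=\sqrt{2/d_j}$, $B_j=\mathbf P_j/\sqrt{2d_j}$ and $U_j=\{n(RSS_j-RSS)/RSS-d_j\}/\sqrt{2d_j}$. Since $k\le\sqrt n$, we have $RSS/(n\sigma^2)=1+O(\Lambda/\sqrt n)$ on the event above. The only new error is $O(\Lambda\sqrt{d_j/n})=O(\Lambda d^{-1/4})$, and the rest of the argument is unchanged. $\square$

### Proof of Theorem 3.2

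Write $G_j=\theta_j+\langle u_j,\zeta\rangle$, where $\zeta$ is standard Gaussian and $\langle u_j,u_l\rangle=\rho_{jl}$. Gradients are taken in $\zeta$. We assume $\Lambda$ is large and set
$$h=\Lambda^{-2},\qquad b=\Lambda^{-400},\qquad\eta=b^2,\qquad\vartheta=b^{3/4},\qquad t=b^{1/8}.$$

**Step 1: localization.** Let
$$N(z)=\#\{j:G_j\ge z\},\qquad f(z)=\frac{qN(z)}{M\bar\Phi(z)}.$$
For $|a|\le\eta$, BH at level $qe^a$ selects the scores at or above
$$z_a=\min\{z:f(z)\ge e^{-a}\},\qquad\text{and}\qquad R(qe^a)=\frac{M\bar\Phi(z_a)}{qe^a}.\tag{3}$$
Either $z_a=\infty$ or $z_a\in[-1,\sqrt{2\Lambda}]$. Replacing each $\theta_j$ by $\min(\theta_j,\Lambda)$ changes these selections with probability at most $M\bar\Phi(\Lambda/2)\le e^{-\Lambda}$. We may thus assume $\theta_j\le\Lambda$. Note that $H(z)\le2\sqrt\Lambda$ for $z\le\sqrt{2\Lambda}+1$.

On the event in the theorem, $\bar\Phi(z_\eta)>(1+1/\Lambda)\bar\Phi(z_{-\eta})$. Hence $z_\eta$ is finite and $z_{-\eta}>z_\eta+3h$. So for some $y$ in a grid of mesh $h$ in $[-1,\sqrt{2\Lambda}]$, the following event occurs:
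$$E_y=\{f(z)\ge e^{-\eta}\text{ for some }z\in[y,y+h]\}\cap\{f(z)<e^\eta\text{ for all }z\le y+2h\}.$$
The grid has at most $2\Lambda^{5/2}$ points, so it suffices to prove $P(E_y)\le\Lambda^{-4}$. Fix $y$ and put
$$K=M\bar\Phi(y)/q,\qquad\beta=2H(y)\in[1/2,4\sqrt\Lambda].$$

**Step 2: a flow that raises every score.** Define
$$\psi_j=\frac1{1+e^{-\beta(G_j-y)}},\qquad D=K+\sum_j\psi_j,\qquad w_j=\frac{\psi_j}D,\qquad\omega_j=\sum_l\rho_{jl}w_l,$$
$$a_j=\frac{w_j}{\sqrt{\omega_j}},\qquad v=\sum_ja_ju_j,\qquad s_j=\langle u_j,v\rangle=\sum_l\rho_{jl}a_l.$$
We have $\sum_jw_j\le1$ and $0<\omega_j\le\min(1,s_j)$. Also $1/D\le2w_j$ whenever $G_j\ge y$.

On $E_y$, $N(y-x)\le e^\eta Ke^{\beta x/2}$ for $x\ge0$, so
$$\sum_j\psi_j\le\int_0^\infty\beta e^{-\beta x}N(y-x)\,dx\le2e^\eta K,\qquad\text{and}\qquad D\le4K.\tag{4}$$

Next, $\nabla\log\psi_j=\beta(1-\psi_j)u_j$. The logarithmic gradient of a nonnegative combination is a convex combination of logarithmic gradients. Hence $\|\nabla\log D\|\le\beta$, and $\nabla\log w_j$ and $\nabla\log\omega_j$ have norm at most $2\beta$. Moreover,
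$$\|\nabla\log a_j\|\le3\beta,\qquad\|\nabla\log s_j\|\le3\beta,\qquad0\le\langle u_j,\nabla\log D\rangle\le\beta\omega_j.\tag{5}$$
For any index set $J$ and numbers $x_j$, the inequality $2x_jx_l\le x_j^2+x_l^2$ gives
$$\sum_{j,l\in J}\rho_{jl}w_jw_lx_jx_l\le\sum_{j\in J}w_jx_j^2\sum_{l\in J}\rho_{jl}w_l.\tag{6}$$
Taking all indices and $x_j=\omega_j^{-1/2}$ shows that $\|v\|\le1$. By (5),
$$\|\nabla v\|_{HS}^2=\sum_{j,l}\rho_{jl}\langle\nabla a_j,\nabla a_l\rangle\le9\beta^2\|v\|^2\le9\beta^2.$$
Thus $E|\delta(v)|\le4\beta$ by (F2).

Let $\Psi_r$ be the flow of the smooth, bounded, Lipschitz field $v$. For smooth compactly supported $g$,
$$\frac d{dr}Eg(\Psi_r\zeta)=E\langle v,\nabla(g\circ\Psi_r)\rangle=E\{g(\Psi_r\zeta)\delta(v)\}.$$
So the laws of $\Psi_t\zeta$ and $\zeta$ differ by at most $4\beta t$ on every Borel set.

Along the flow, $G_j$ increases at speed $s_j>0$. By (5), this speed changes by a factor at most $e^{3\beta t}\le2$ up to time $t$. The set
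$$\mathcal B=\{f(z)\ge e^\eta\text{ for some }z\le y+2h\}$$
is mapped into itself by $\Psi_t$ and is disjoint from $E_y$. Consequently,
$$P(E_y\cap\{\Psi_t\zeta\in\mathcal B\})\le P(\Psi_t\zeta\in\mathcal B)-P(\zeta\in\mathcal B)\le4\beta t.\tag{7}$$

From now on, $J=\{j:s_j<\vartheta\}$ is the random set of *slow* indices. For $j\in J$,
$$\sum_{l\in J}\rho_{jl}w_l=\sum_{l\in J}\rho_{jl}a_l\sqrt{\omega_l}\le\sqrt\vartheta\,s_j\le\vartheta^{3/2}.\tag{8}$$

**Step 3: slow indices with small means cannot account for a near miss.** Let
$$A=\{j\in J:\theta_j\le1/\Lambda,\ G_j\ge y\}.$$
We claim that
$$P(E_y\cap\{|A|\ge3K/4\})\le2(0.8)^\Lambda.\tag{9}$$
Put $r=\lceil\Lambda\rceil$. Call an $r$-tuple of indices *separated* if the off-diagonal entries of its correlation matrix sum to at most $h$.

On the event in (9), relations (4) and (8) give $\sum_{l\in A}\rho_{jl}\le8K\vartheta$ for $j\in A$. The average off-diagonal sum over $A^r$ is then at most $11r^2\vartheta\le h/2$. So $A^r$ contains at least $(3K/4)^r/2$ separated tuples.

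Now fix a separated tuple with all means at most $1/\Lambda$. Its covariance has eigenvalues in $[1-h,1+h]$. Bounding its density by a multiple of a product density, the probability that all its scores are at least $y$ is at most
$$\Big\{\sqrt{\tfrac{1+h}{1-h}}\;\bar\Phi\Big(\frac{y-1/\Lambda}{\sqrt{1+h}}\Big)\Big\}^r\le\{1.2\,\bar\Phi(y)\}^r.$$
The expected number of such tuples with all scores at least $y$ is therefore at most $(1.2qK)^r\le(0.6K)^r$. Markov's inequality gives (9).

**Step 4: slow scores do not accumulate in a short window.** Fix $z\in[y,y+h]$. Put
$$I_j=1\{z\le G_j<z+b\},\qquad\kappa_j=P(G_j<z+b\mid G_j\ge z)\le bH(z-\theta_j)+b^2.$$
Let $g_j$ be the continuous solution, vanishing on $(-\infty,z]$, of the Stein equation
$$g_j'(x)-(x-\theta_j)g_j(x)=1\{z\le x<z+b\}-\kappa_j1\{x\ge z\}.\tag{10}$$
On $[z,z+b]$,
$$g_j(x)=(1-\kappa_j)\int_z^x\frac{\varphi(u-\theta_j)}{\varphi(x-\theta_j)}\,du\in[0,2b].$$
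Beyond $z+b$, $g_j(x)=\kappa_j/H(x-\theta_j)$, which is decreasing. Hence $0\le g_j\le2b$ everywhere. Using (10), $\theta_j\le\Lambda$ and $H(x)>x$, we also get $|g_j'(G_j)|\le I_j+5\Lambda b$.

Define the cutoff $\chi_j=\{1-(s_j/\vartheta)^{1/24}\}_+$. By (5), almost everywhere,
$$\|\nabla\chi_j\|\le\tfrac18\beta(1-\chi_j)1\{j\in J\}.\tag{11}$$
Put
$$c_j=\frac{\chi_jg_j(G_j)}D,\qquad Y_z=\sum_jc_ju_j,\qquad S=\frac1D\sum_j\chi_jI_j.$$
The field $Y_z$ is bounded and Lipschitz. By (10),
$$D\,\delta(Y_z)=-\sum_j\chi_j\big(I_j-\kappa_j1\{G_j\ge z\}\big)-\sum_jg_j(G_j)\langle u_j,\nabla\chi_j-\chi_j\nabla\log D\rangle.$$
Use (5), (11) and $\beta/4\le H(z)/2$, and note that $b^2+2b\beta\vartheta\le bh$. We obtain
$$DS\le D|\delta(Y_z)|+b\sum_{j:G_j\ge z}\Big\{\chi_jH(z-\theta_j)+(1-\chi_j)\frac{H(z)}2+h\Big\}.\tag{12}$$
Since $N(z)\le2D$, it follows in particular that $S\le|\delta(Y_z)|+\Lambda b$.

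Almost everywhere, $c_j$ and $\nabla c_j$ vanish unless $j\in J$ and $G_j\ge z$. In that case
$$c_j\le4bw_j,\qquad\|\nabla c_j\|\le Cw_j(\chi_jI_j+\Lambda b).$$
By (6), (8) and $w_j\le1/D$,
$$\|Y_z\|^2+\|\nabla Y_z\|_{HS}^2\le C\vartheta^{3/2}(S+\Lambda^2b^2)\le C\vartheta^{3/2}\big(|\delta(Y_z)|+\Lambda b\big).$$
By (F2), the finite number $m=\|\delta(Y_z)\|_{L^{64}}$ satisfies $m^2\le C\vartheta^{3/2}(m+\Lambda b)$. Since $\vartheta^{3/2}=b^{9/8}$, this gives $m\le C\Lambda^{1/2}b^{17/16}$. Therefore
$$P(|\delta(Y_z)|>bh)\le C\Lambda^{160}b^4\le b^3.$$
The grid $\mathcal Z=\{y,y+\eta,y+2\eta,\dots\}\cap[y,y+h]$ has at most $b^{-2}$ points. Hence
$$P\Big(\max_{z\in\mathcal Z}|\delta(Y_z)|>bh\Big)\le b.\tag{13}$$

**Step 5: the flow produces a crossing.** Suppose that $E_y$ occurs and that the events in (9) and (13) do not. We show that $\Psi_t\zeta\in\mathcal B$.

Round the point in the definition of $E_y$ down to $z\in\mathcal Z$. Then $f(z)\ge e^{-\Lambda\eta}$, so $N(z)\ge0.99K$. Thus $D\le5N(z)$, and at least one fifth of the indices with $G_j\ge z$ lie outside $A$.

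Every term of the sum in (12) is at most $H(z)+h$. For an index outside $A$, either $\chi_j=0$ or $\theta_j>1/\Lambda$, so its term is at most $H(z)-c/\Lambda+h$. Hence, with a smaller $c$,
$$\sum_j\chi_jI_j\le bN(z)\{H(z)-c/\Lambda\}.$$

Consider a score that is at least $z$ at time $0$ and below $z+b$ at time $t$. At time $0$ it has $I_j=1$ and $s_j<2b/t$. Therefore
$$\chi_j\ge1-(2b^{1/8})^{1/24}\ge1-h.$$
Since $hH(z)\le2\Lambda^{-3/2}$, there are at most $bN(z)\{H(z)-c/(2\Lambda)\}$ such scores. Also $\bar\Phi(z)/\bar\Phi(z+b)\ge1+bH(z)$. At time $t$, the value of $f$ at $z+b\le y+2h$ is thus at least
$$e^{-\Lambda\eta}\Big\{1-bH(z)+\frac{cb}{2\Lambda}\Big\}\{1+bH(z)\}\ge e^{-\Lambda b^2}\Big(1+\frac{cb}{2\Lambda}-4\Lambda b^2\Big)\ge e^\eta.$$
So $\Psi_t\zeta\in\mathcal B$. Combining (7), (9) and (13),
$$P(E_y)\le4\beta t+2(0.8)^\Lambda+b\le\Lambda^{-4}.\qquad\square$$

### Proof of Theorem 3.3

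The use of smoothing together with Strassen's theorem follows Chernozhukov, Chetverikov and Kato (2014). We apply it to logarithms of counts.

Put $\eta=\Lambda^{-800}$ and $\epsilon=\eta/\Lambda$, so that $\Delta=\Lambda^{-13000}\le\epsilon^{16}$. Let $\psi(x)=1/(1+e^{-x})$. For $S\in\{\mathcal N,\{1,\dots,M\}\}$ and $z\in\epsilon\mathbb Z\cap[-2\sqrt\Lambda,2\sqrt\Lambda]$, define
$$L_{S,z}(x)=\log\Big\{\epsilon+\sum_{j\in S}\psi\big((x_j-z)/\epsilon^2\big)\Big\}.$$
The resulting vector $L(x)$ has at most $\epsilon^{-2}$ coordinates. Since $|\psi^{(r)}|\le C\psi$, the absolute $r$th partial derivatives of each coordinate sum to at most $C\epsilon^{-2r}$, for $r=1,2,3$.

Use the maximum norm on the range of $L$. Given a closed set $A$, convolve the indicator of $A^{\epsilon/2}$ with a product of smooth densities supported on $[-\epsilon/2,\epsilon/2]$. The result $g$ satisfies $1_A\le g\le1_{A^\epsilon}$, and each $r$th partial derivative of $g$ is at most $C\epsilon^{-r}$ in absolute value.

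By the chain rule, the derivative sums of $g\circ L$ up to order three are at most $C\epsilon^{-15}$. Thus (2) gives
$$P(L(F)\in A)\le P(L(G)\in A^\epsilon)+C\epsilon.$$
Apply (F3), and extend the coupling to $(X,F,G)$ by conditional distributions. With probability at least $1-C\epsilon$, both $\|L(F)-L(G)\|_\infty\le\epsilon$ and $\max_j|[X_j]-[F_j]|\le\epsilon$. We work on this event.

Write $N_S^x(z)=\#\{j\in S:x_j\ge z\}$. Since $Me^{-1/\epsilon}\le\epsilon$,
$$e^{-\epsilon}N_S^x(z+\epsilon)\le e^{L_{S,z}(x)}\le N_S^x(z-\epsilon)+2\epsilon.$$
Counts are integers, so $N_S^F(z+\epsilon)\le e^{4\epsilon}N_S^G(z-\epsilon)$ on the grid, and likewise with $F$ and $G$ exchanged. Hence, for all $z\in[-1,\sqrt{2\Lambda}]$,
$$N_S^X(z)\le e^{4\epsilon}N_S^G(z-4\epsilon),\qquad N_S^G(z)\le e^{4\epsilon}N_S^X(z-4\epsilon).\tag{14}$$

Suppose the BH threshold $z$ of $X$ at level $q$ is finite. We have $\bar\Phi(z-4\epsilon)\le e^{8\epsilon\sqrt\Lambda}\bar\Phi(z)$ and $4\epsilon+8\epsilon\sqrt\Lambda\le\eta$. By (3) and (14), the threshold of $G$ at level $qe^\eta$ is at most $z-4\epsilon$. The same argument applies from $G$ at level $qe^{-\eta}$ to $X$ at level $q$. Writing $R_S$ for the number of selected indices in $S$, we get
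$$e^{-4\epsilon}R_S^G(qe^{-\eta})\le R_S^X(q)\le e^{4\epsilon}R_S^G(qe^\eta).$$

Selections are nested in the level. By Theorem 3.2, outside a further event of probability $1/\Lambda$,
$$R_S^G(qe^\eta)-R_S^G(qe^{-\eta})\le R^G(qe^\eta)-R^G(qe^{-\eta})\le R^G(q)/\Lambda.$$
This proves the first assertion. On the same event the two false discovery proportions differ by at most $C/\Lambda$, so (F1) gives the second. $\square$

### Proof of Theorem 3.4

Take $c=10^{-6}$ and $\Lambda=2d^{\,c}$. For large $d$, the hypotheses of Lemma 3.1 and Theorem 3.2 hold, and $C\Lambda^3d^{-1/8}\le\Lambda^{-13000}$. Theorem 3.3 then gives the bound. For bounded $d$, it holds after enlarging $C$. $\square$

### Proof of Proposition 4.1

We first construct jointly Gaussian blocks $\zeta_j\in\mathbb R^d$, each with identity covariance. Their p-values are $\Gamma(\|\zeta_j\|)$, where $\Gamma(u)=P(\chi^2_d\ge u^2)$.

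Fix a small $\lambda>0$ and let $r\to\infty$. Put $\rho=\lambda/r$, $\alpha_0=\Gamma(\sqrt r)$ and $\alpha_1=\Gamma(r)$. With independent standard normal variables $W$ and $\xi$, use three types of block.

- A fraction $\alpha_1$ have infinite mean, and hence p-value zero.
- A fraction $\alpha_0$ all equal $(\sqrt r+1-W,\xi_2,\dots,\xi_d)$. Call their p-value $p_*$.
- The rest are null, and equal $(\rho W+\sqrt{1-\rho^2}\,\xi_{j1},\xi_{j2},\dots,\xi_{jd})$.

Given $W=w$, the null p-values are i.i.d. By Bayes' formula, their distribution function is $tL_t(w)$, where $\varphi L_t$ is the density of $W$ given that a null p-value is at most $t$.

Given $\|\zeta_j\|\ge u$, the direction of a null block is uniform and $\|\zeta_j\|-u$ is tight, uniformly in $u$. Let $\Theta$ be the first coordinate of an independent uniform unit vector. Then, uniformly in $0\le u\le r+1$,
$$L_{\Gamma(u)}(w)=\ell_{\lambda u/r}(w)+o(1),\qquad\ell_a(w)=\frac{E\varphi(w-a\Theta)}{\varphi(w)}\le e^{a|w|}.$$

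Take $M=M(r)$ so large that the rounding of the fractions and the uniform error of the null empirical distribution are $o_P(\alpha_1)$. Fix $w\neq1$ with $|w|\le\lambda^{-1/2}$. Then $qL_t(w)\le3/4$ for all $t\ge q\alpha_1$ and large $r$. So, with probability tending to one, the threshold $\hat t=qR/M$ lies in $[q\alpha_1,C\alpha_0]$. The false discovery proportion is $qL_{\hat t}(w)+o_P(1)$.

If $w<1$, then $p_*/\alpha_0\to0$. Hence $\hat t\asymp\alpha_0$, and the proportion tends to $q$. If $w>1$, then $p_*/\alpha_0\to\infty$. The second group is then not selected, $\hat t\asymp\alpha_1$, and the proportion tends to $q\ell_\lambda(w)$. By Fatou's lemma,
$$\liminf_r\frac{\mathrm{FDR}}q\ge P(-\lambda^{-1/2}\le W<1)+P(1<W+\lambda\Theta\le\lambda^{-1/2})=1+\frac{\lambda^2\varphi(1)}{2d}+o(\lambda^2).$$
Fix $\lambda$ and $r$ such that $\mathrm{FDR}>q$.

The p-values almost surely avoid the critical values. The strict inequality therefore survives when the infinite means are replaced by large finite ones, and the joint covariance $\Sigma$ by $\Sigma'=(1-\epsilon)\Sigma+\epsilon I$ with $\epsilon$ small.

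Finally, take $\sigma=1$ and centered regression columns with Gram matrix $\Sigma'^{-1}$. Such columns arise from curves in the spline spaces, because the Gram matrices of the bases are invertible. Take the block means as coefficients. The least squares blocks then have the law constructed above, and $RSS_j-RSS=\|\hat{\mathbf b}_j\|^2$. As $n\to\infty$, the likelihood ratio p-values converge in law to the $\Gamma(\|\zeta_j\|)$. $\square$

### Proof of Proposition 4.2

The example uses the freezing of Derrida's (1981) random energy model, and non-null p-values that react to the null ones, as in Su (2018).

Fix a small $\alpha>0$, and define $\lambda>0$ by $1-\alpha+\alpha e^\lambda=1/q$. A fraction $1-\alpha$ of the scores are independent standard normal nulls. The others form $m$ equal clusters, with scores
$$\theta+(W_c+\xi_{cj})/\sqrt2,\qquad\theta=\lambda/u_m,\quad u_m=2\sqrt{\log m},$$
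where all $W_c$ and $\xi_{cj}$ are independent standard normal variables.

Let $\hat F$ be the empirical upper tail of the $W_c$. Given the $W_c$, let $T(z)$ be the average upper tail of the non-null scores. With $u=z-\theta$, and with $W,\xi$ new standard normal variables,
$$\frac{T(z)}{\bar\Phi(u)}=E_{W,\xi}\Big\{\frac{\hat F}{\bar\Phi}(\sqrt2u-\xi)\ \Big|\ W+\xi\ge\sqrt2u\Big\}.\tag{15}$$

For each $\epsilon>0$, as $m\to\infty$, the ratio $\hat F/\bar\Phi$ has three properties (Shorack and Wellner, 1986, Chapters 9 and 10):

- its supremum is $O_P(1)$;
- it tends to one in probability, uniformly below $u_m/\sqrt2-\epsilon$;
- it vanishes above $u_m/\sqrt2+\epsilon$ with probability tending to one.

The conditional law of $\xi$ in (15) is a mixture of normal laws of variance $1/2$. It has density at most one, and $\xi-\max(u,0)/\sqrt2$ is uniformly tight. So (15) is at most $1+o_P(1)$ uniformly in $u$. It tends to one uniformly for $u\le u_m-\sqrt{u_m}$, and to zero uniformly for $u\ge u_m+\sqrt{u_m}$.

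For $u\le2u_m$, we have $\bar\Phi(u)/\bar\Phi(z)=e^{\lambda\max(u,0)/u_m}+o(1)$. For $u>2u_m$, with probability tending to one, $T(z)\le\bar\Phi(\sqrt2u-\max_cW_c)\le\bar\Phi(1.05u)$. Therefore
$$\sup_zT(z)/\bar\Phi(z)\to e^\lambda\quad\text{in probability}.$$
Fix a large $m$, and condition on values of the $W_c$ for which this supremum is within a factor $e^{\eta/2}$ of $e^\lambda$. Then let $M\to\infty$.

Let $\mathcal S$ be the event that BH makes a selection when all non-null p-values are set to one. By Simes' (1986) identity for independent uniform variables, $P(\mathcal S)=(1-\alpha)q$. On $\mathcal S$, multiply the non-null p-values by $e^\eta$ and cap them at one. Off $\mathcal S$, multiply them by $e^{-\eta}$.

With the factor $e^{-\eta}$, the limiting distribution function of the p-values exceeds $t/q$ at some $t>0$. The threshold stays away from zero, so the false discovery proportion tends to $(1-\alpha)q$.

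With the factor $e^\eta$, that distribution function is at most $(1-c')t/q$ on $[0,q]$, for some $c'>0$. Conditional independence and Chernoff's bound, summed over the critical values, show that $R$ is tight. Also $T(z)/\bar\Phi(z)\to0$ as $z\to\infty$, so with probability tending to one no non-null is selected. On $\mathcal S$ the proportion is then one.

The conditional FDR thus tends to $q'+(1-q')q'$, where $q'=(1-\alpha)q$. Taking $\alpha$ small, then $m$ large, then $M$ large proves the claim. $\square$
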